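# Deep ReLU Emulation of High-Order Finite Elements without Multiplication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Opschoor, Petersen and Schwab on the emulation of univariate $hp$-finite element spaces by deep ReLU networks in Sobolev norms, and of the resulting exponential rates for Gevrey functions with a point singularity. The proof uses no approximate products. It rests on one identity, which refines the piecewise affine interpolant of an exponential function exactly, at the cost of 27 weights. A small change of variable turns a polynomial into a sum of exponentials, and the error is then that of linear interpolation. Relative accuracy $\varepsilon$ for element degrees $p_1,\dots,p_N$ is attained with depth $O(\log(2p_{\max}/\varepsilon))$ and size $O(\log(2p_{\max}/\varepsilon)\sum_i p_i)$. These bounds imply the original ones.

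**Keywords:** Deep neural networks, $hp$-finite elements, exponential sums, Gevrey regularity

**Subject Classification:** 41A25, 41A46, 65N30

## 1 Introduction

Neural networks (NNs) with ReLU activation realize only piecewise affine functions. Opschoor, Petersen and Schwab [10] showed that deep networks of this kind nevertheless reproduce, in Sobolev norms, the approximation power of high-order finite elements. Their central result [10, Proposition 5.1] emulates continuous piecewise polynomials of arbitrary degrees on arbitrary partitions. Its principal consequence [10, Theorem 5.12] is exponential convergence for Gevrey functions with a point singularity.

The proof in [10] starts from Yarotsky's approximate multiplication [16], which is built on Telgarsky's sawtooth functions [15], and from its $W^{1,\infty}$ analysis in [14]. It follows the errors in values and derivatives through a tree of products, bounds the monomial coefficients of Legendre polynomials, restores the endpoint values with a bubble function, and assembles subnetworks of unequal depths. Opschoor and Schwab [11] later replaced monomials by Chebyshev polynomials. This gives smaller and more stable networks, again built from approximate products.

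Other work uses self-similarity directly. Huybrechs [7] approximates monomials and exponentials by folding and unfolding, without products. Daubechies et al. [3] realize iterates of refinement operators exactly. Their result has been developed further using polygonal loops [1], level-dependent masks [8], and storage by residue classes [5].

### Main Results

We prove both results of [10] named above, under the same hypotheses and with smaller bounds, as Theorems 5.1 and 5.4. The emulation has three steps.

1. The piecewise affine interpolant of $t\mapsto b^t$ on $2^m$ equal cells is computed *exactly* by applying an explicit map of $\mathbb R^3$, with a varying parameter, $m$ times.
2. For $a$ close to $1$, the function $(a^t-1)/(a-1)$ is close to $t$. Substituting it into a polynomial of degree $p$ gives a linear combination of $1,a^t,\dots,a^{pt}$.
3. The interpolants of these exponentials are computed side by side, on all elements, and added.

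No approximate quantity is passed from one subnetwork to another, so there is no error propagation and no need to estimate coefficients. The endpoint values are exact by construction, and all subnetworks have the same depth. Beyond elementary analysis, Theorem 5.1 uses only Markov's inequality. Theorem 5.4 also uses the orthogonality relation for derivatives of Legendre polynomials.

Several ingredients have precedents. The interpolant in step 1 is, up to one boundary hat function, a refinement iterate with level-dependent masks. That it has *some* realization of size $O(m)$ therefore also follows from [8, Theorem 3.1] or [5, Theorem 4.1], whose proofs need selectors or a reversal of the dyadic orbit. We use neither result. For $b=1$ our map is a doubling map on a polygonal loop, as in [1], and our indexing by residue classes is related to [5]. Step 2 is a form of the classical device of recovering polynomials from difference quotients of a smooth function; see [12]. Joining pieces through clamped inputs is standard [3, 8], and the order of our size bound was already attained in [11].

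The contribution here is the identity of Lemma 3.1, in which three numbers carry both the position and the function value, and the reduction of $hp$-emulation to that identity. As a by-product, the term $\log(p_{\max})\log(1/\varepsilon)$ in the depth of a product tree is replaced by a sum of the two logarithms.

### Outline

Section 2 fixes the network model. Sections 3 and 4 carry out steps 1 and 2. Section 5 proves the two theorems and compares their bounds with those of [10]. Section 6 discusses the scope of the construction. Appendix A proves the classical $hp$-estimate needed for Gevrey functions.

### Notation

Let $I=(0,1)$. A partition $\mathcal T$ of $I$ has nodes $0=x_0<\dots<x_N=1$ and elements $I_i=(x_{i-1},x_i)$ of length $h_i$. For $\boldsymbol p=(p_1,\dots,p_N)\in\mathbb N^N$, the space $S_{\boldsymbol p}(I,\mathcal T)$ consists of the continuous functions whose restriction to each $I_i$ lies in $\mathbb P_{p_i}$, the polynomials of degree at most $p_i$. We put
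$$p_{\max}:=\max_i p_i,\qquad D:=\sum_{i=1}^N p_i=\dim S_{\boldsymbol p}(I,\mathcal T)-1 .$$
We abbreviate $\|\cdot\|_r:=\|\cdot\|_{L^r(I)}$, so that $|v|_{W^{1,r}(I)}=\|v'\|_r$. The continuous, piecewise affine interpolant of $f$ at the points $j2^{-m}$, $0\le j\le 2^m$, is denoted by $\Pi_mf$. The value of the constant $C$ may change from line to line.

## 2 Neural Networks

We use the model of [10], which has no skip connections. Let $\varrho(x):=\max\{0,x\}$, applied componentwise to vectors.

**Definition 2.1.** A *NN* $\Phi$ of *depth* $L(\Phi)=L$ is a sequence of affine maps $T_\ell(z)=A_\ell z+b_\ell$, $\ell=1,\dots,L$, of compatible dimensions. Its *realization* is
$$\mathrm R(\Phi):=T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1 .$$
The maps $\varrho\circ T_\ell$, $\ell<L$, are its *hidden layers*. Its *weights* are the nonzero entries of all $A_\ell$ and $b_\ell$, and their number is the *size* $M(\Phi)$. The numbers of weights in $T_1$ and $T_L$ are $M_{\rm fi}(\Phi)$ and $M_{\rm la}(\Phi)$.

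Placing layers side by side amounts to forming block diagonal matrices, so their numbers of weights add.

## 3 ReLU Networks and Linear Spline Interpolants of Exponentials

Index the coordinates of $\mathbb R^3$ and its unit vectors $\mathbf e_j$ by the integers modulo $3$. For $b>0$, let $U_b:\mathbb R\to[0,\infty)^3$ be the continuous curve which is affine between consecutive integers and satisfies
$$U_b(j)=b^j\,\mathbf e_j,\qquad j\in\mathbb Z .$$
This is a polygonal spiral, and the sum of its coordinates interpolates $b^x$ at the integers. For $q>0$, define $F_q:[0,\infty)^3\to[0,\infty)^3$ by
$$F_q(z)_{2i}:=\varrho\big(z_i-q^{-2}z_{i+1}-q^{2}z_{i+2}\big)+2\min\{q\,z_{i+1},\,q^{-1}z_{i+2}\}. \tag{3.1}$$
Since $i\mapsto 2i$ permutes the residues modulo $3$, this defines all three coordinates.

**Lemma 3.1.** *For all $q>0$ and $x\in\mathbb R$,*
$$F_q\big(U_{q^2}(x)\big)=U_q(2x).$$

*Proof.* Write $x=j+t$ with $j\in\mathbb Z$ and $t\in[0,1]$. Then $z:=U_{q^2}(x)$ has coordinates
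$$(z_j,z_{j+1},z_{j+2})=q^{2j}\,(1-t,\;q^2t,\;0).$$
Taking $i=j$, $j+2$ and $j+1$ in (3.1), in this order, gives
$$F_q(z)=\varrho(1-2t)\,q^{2j}\mathbf e_{2j}+2\min\{1-t,t\}\,q^{2j+1}\mathbf e_{2j+1}+\varrho(2t-1)\,q^{2j+2}\mathbf e_{2j+2}.$$
The right-hand side is affine in $t$ on $[0,\frac12]$ and on $[\frac12,1]$. At $t=0,\frac12,1$ it takes the values $U_q(2j)$, $U_q(2j+1)$, $U_q(2j+2)$. Hence it equals $U_q(2j+2t)$. □

**Proposition 3.2.** *For $b>0$ and $m\in\mathbb N$ there are $2m$ consecutive hidden layers, with $27m$ weights in total, which for every $t\in[0,1]$ map $(1-t,\,bt,\,0)$ to three numbers with sum $(\Pi_m b^{(\cdot)})(t)$.*

*Proof.* For $y\ge0$ we have $\min\{y,y'\}=\varrho(y)-\varrho(y-y')$. Each coordinate of (3.1) is therefore a linear combination of three neurons, which have $3$, $1$ and $2$ weights. A second layer forms this combination with $3$ more weights, and its activation has no effect because $F_q\ge0$. Thus $F_q$ is computed by two hidden layers with $3\cdot 9=27$ weights.

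Put $q_\ell:=b^{2^{-\ell}}$. The input equals $U_b(t)$, so Lemma 3.1 gives
$$F_{q_m}\circ\dots\circ F_{q_1}(1-t,\,bt,\,0)=U_{q_m}(2^mt).$$
The sum of the coordinates on the right is affine between the points $j2^{-m}$, where it equals $q_m^{\,j}=b^{j2^{-m}}$. □

## 4 Emulation of Polynomials by Exponential Sums

Markov's inequality [4, Chapter 4, Theorem 1.4], scaled to $I$, states that $\|w'\|_\infty\le2n^2\|w\|_\infty$ for all $w\in\mathbb P_n$.

**Proposition 4.1.** *Let $p,m\in\mathbb N$, $w\in\mathbb P_p$, and*
$$a:=1+4^{-m},\qquad \theta(t):=\frac{a^t-1}{a-1},\qquad g:=w\circ\theta .$$
*Then $g\in\operatorname{span}\{1,a^t,\dots,a^{pt}\}$, the functions $\Pi_mg$ and $w$ agree at $0$ and $1$, and*
$$\|(w-\Pi_mg)'\|_\infty\le 4p^4\,2^{-m}\,\|w'\|_1 . \tag{4.1}$$

*Proof.* The function $g$ is a polynomial of degree at most $p$ in $a^t$, and $\theta$ maps $[0,1]$ increasingly onto itself. This gives the first two assertions.

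By the mean value theorem on each cell and Markov's inequality,
$$\|(w-\Pi_mw)'\|_\infty\le2^{-m}\|w''\|_\infty\le 2^{1-m}(p-1)^2\|w'\|_\infty .$$
On $[0,1]$, the derivative $\theta'$ has mean $1$ and its maximum is $a$ times its minimum. Hence $a^{-1}\le\theta'\le a$, and so $|\theta(t)-t|\le a-1=4^{-m}$. The slopes of an interpolant are difference quotients with step $2^{-m}$. Therefore
$$\|(\Pi_mw-\Pi_mg)'\|_\infty\le2^{m+1}\|w-g\|_\infty\le2^{1-m}\|w'\|_\infty .$$
The two bounds add up to at most $2^{1-m}p^2\|w'\|_\infty$. Finally, Markov's inequality gives $\|w'\|_\infty\le2p^2\|w-w(0)\|_\infty\le2p^2\|w'\|_1$. □

## 5 Emulation of $hp$-Finite Element Spaces

### 5.1 Piecewise Polynomials

**Theorem 5.1** (cf. [10, Proposition 5.1]). *Let $\mathcal T$ be a partition of $I$ with $N$ elements, let $\boldsymbol p\in\mathbb N^N$ and $\varepsilon\in(0,1)$, and put*
$$m:=\big\lceil\log_2(8p_{\max}^4/\varepsilon)\big\rceil .$$
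*For every $v\in S_{\boldsymbol p}(I,\mathcal T)$ there is a NN $\Phi$ such that $\mathrm R(\Phi)(x_i)=v(x_i)$ for $i=0,\dots,N$,*
$$\|v-\mathrm R(\Phi)\|_{W^{1,r}(I)}\le\varepsilon\,|v|_{W^{1,r}(I)}\qquad\text{for all }1\le r\le\infty,$$
*and*
$$L(\Phi)=2m+4,\qquad M(\Phi)\le27(m+1)D,\qquad M_{\rm fi}(\Phi)\le2N+1,\qquad M_{\rm la}(\Phi)\le2 .$$

*Proof.* **Step 1: the approximant.** For $i=1,\dots,N$ let
$$t_i(x):=\frac{\varrho(x-x_{i-1})-\varrho(x-x_i)}{h_i},\qquad w_i(t):=v(x_{i-1}+h_it)-v(x_{i-1}),\quad t\in[0,1].$$
The function $t_i$ is the local coordinate on $I_i$. It equals $0$ to the left of $I_i$ and $1$ to the right. With $g_i:=w_i\circ\theta$ as in Proposition 4.1, define
$$f(x):=v(0)+\sum_{i=1}^N(\Pi_mg_i)(t_i(x)). \tag{5.1}$$
Since $(\Pi_mg_i)(0)=0$ and $(\Pi_mg_i)(1)=v(x_i)-v(x_{i-1})$, the sum telescopes, and
$$v-f=(w_i-\Pi_mg_i)\circ t_i\qquad\text{on }\overline{I_i}.$$
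In particular, $f=v$ at all nodes.

**Step 2: the error.** On the unit interval, $\|\cdot\|_1\le\|\cdot\|_r\le\|\cdot\|_\infty$. So (4.1) and the choice of $m$ give $\|(w_i-\Pi_mg_i)'\|_r\le\frac\varepsilon2\|w_i'\|_r$. Both sides scale by the same factor under the passage to $I_i$, whence
$$\|(v-f)'\|_{L^r(I_i)}\le\tfrac\varepsilon2\|v'\|_{L^r(I_i)} .$$
Summing $r$-th powers, or taking the maximum if $r=\infty$, yields $\|(v-f)'\|_r\le\frac\varepsilon2\|v'\|_r$. Since $(v-f)(0)=0$, we also have $\|v-f\|_r\le\|(v-f)'\|_r$. This proves the error bound for $f$.

**Step 3: the network.** As $\Pi_m$ is linear, $f$ is a constant plus a linear combination of the $D$ functions
$$(\Pi_m b^{(\cdot)})\circ t_i,\qquad b=a^k,\quad 1\le k\le p_i,\quad 1\le i\le N .$$
Hence the following network realizes $f$ exactly.

| Layers | Values computed | Weights, at most |
|---|---|---|
| $1$ | $\varrho(x-x_i)$ for $i=0,\dots,N$ | $2N+1$ |
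| $2$ | the nonnegative triple $(1-t_i,\,a^kt_i,\,0)$ for each pair $(i,k)$ | $5D$ |
| $3,\dots,2m+2$ | the layers of Proposition 3.2, applied to each triple | $27mD$ |
| $2m+3$ | $\varrho(f)$ and $\varrho(-f)$, where $f$ is affine in the preceding $3D$ values | $2(3D+1)$ |
| $2m+4$ | $f=\varrho(f)-\varrho(-f)$ | $2$ |

Because $1\le N\le D$, the total is at most $(27m+18)D$. □

**Remark 5.2.** Theorem 5.1 contains all assertions of [10, Proposition 5.1]. The error bound and the nodal exactness are the same, and the bounds required there for the outer layers are $M_{\rm fi}\le6N$ and $M_{\rm la}\le2N+2$. From $m\le\log_2(1/\varepsilon)+4\log_2p_{\max}+4$ and the inequality $p_iy\le p_i^2+y^2$ we obtain, with an absolute constant $C$,
$$L(\Phi)\le2\log_2(1/\varepsilon)+C(1+\log_2^3p_{\max}),$$
$$M(\Phi)\le27D\log_2(1/\varepsilon)+\sum_{i=1}^Np_i^2+CN(1+\log_2^3p_{\max}).$$
The bounds in [10] consist of these terms, with $2C_L$, $4C_M$, $8C_M$ in place of the coefficients $2$, $27$, $1$, and of further nonnegative terms. There $C_L$ and $C_M$ are unspecified absolute constants in upper bounds for the product network, so they may be taken with $C_L\ge1$ and $C_M\ge7$.

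### 5.2 Gevrey Functions with a Point Singularity

For $\beta\in(0,1)$ and $\delta\ge1$, the class $\mathcal G^{2,\delta}_\beta(I)$ consists of the functions $u\in H^1(I)$ which are smooth in $I$ and satisfy, for some $C_*,d>0$,
$$\|x^{\beta+k-2}u^{(k)}\|_2\le C_*\,d^{\,k-2}\,((k-2)!)^\delta\qquad\text{for all }k\ge2. \tag{5.2}$$
Fix such a function $u$ and a grading factor $\sigma\in(0,1)$. As in [10], put
$$\lambda:=\sigma^{-1}-1,\qquad c:=(1-\beta)\log(1/\sigma),\qquad \mu_0:=\max\Big\{1,\frac{d\lambda e^{1-\delta}}{2\sigma^{1-\beta}}\Big\}.$$
Let $\mathcal T_{\sigma,N}$ be the partition with nodes $x_0=0$ and $x_i=\sigma^{N-i}$, $1\le i\le N$.

The next estimate does not involve networks. It goes back to [2, 6, 13] for $\delta=1$, and is a variant of [10, Theorem 5.10] in general. Appendix A contains a complete proof.

**Lemma 5.3.** *Let $\mu\ge\mu_0$, $N\in\mathbb N$ and $p_i:=\lceil\mu i^\delta\rceil$. There is $v\in S_{\boldsymbol p}(I,\mathcal T_{\sigma,N})$ with*
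$$|v|_{H^1(I)}\le|u|_{H^1(I)},\qquad \|u-v\|_{H^1(I)}\le C_1e^{-cN},$$
*where $C_1$ depends only on $\sigma,\beta,\delta,C_*,d$.*

**Theorem 5.4** (cf. [10, Theorem 5.12]). *Let $\sigma,\beta\in(0,1)$, $\delta\ge1$, $u\in\mathcal G^{2,\delta}_\beta(I)$ and $\mu\ge\mu_0$. For every $N\in\mathbb N$ there is a NN $\Phi_N$ such that*
$$\|u-\mathrm R(\Phi_N)\|_{H^1(I)}\le\big(C_1+|u|_{H^1(I)}\big)e^{-cN}$$
*and, with $C=C(\sigma,\beta,\delta,\mu)$,*
$$L(\Phi_N)\le CN,\qquad M(\Phi_N)\le20\,c\mu N^{\delta+2}+CN^{\delta+1}(1+\log_2N),$$
$$M_{\rm fi}(\Phi_N)\le2N+1,\qquad M_{\rm la}(\Phi_N)\le2 .$$

*Proof.* Apply Theorem 5.1 to the function $v$ of Lemma 5.3, with $\varepsilon=e^{-cN}$ and $r=2$. The triangle inequality gives the error bound. The bounds on depth and size follow from
$$m\le\frac{cN}{\log2}+4\log_2(2\mu N^\delta)+4,\qquad D\le\tfrac12\mu N^\delta(N+1)+N,$$
together with $27/(2\log2)<20$ and $N^2\le N^{\delta+1}$. □

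**Remark 5.5.** In [10, Theorem 5.12], the depth bound is at least $CN^\delta$, and the size bound is
$$4C_M\big(2\mu^2N^{2\delta+1}+c\mu N^{\delta+2}\big)+C\big(1+N^{\delta+1}\log_2^2N\big).$$
With $C_M\ge7$ as in Remark 5.2, Theorem 5.4 implies both, with the same rate $c$. In terms of size and depth, it bounds the error by $C\exp(-c'M^{1/(\delta+2)})$ and by $C\exp(-c'L)$ for some $c'>0$. The corresponding exponents in [10] are $1/(2\delta+1)$ for the size and any number below $1/\delta$ for the depth.

## 6 Conclusions and Further Directions

The emulation of univariate $hp$-spaces follows from the identity in Lemma 3.1 and an estimate for linear interpolation. Theorem 5.1 can be used wherever [10] invokes its Proposition 5.1, in particular for free-knot splines, spectral elements and boundary layers [10, Theorems 5.4, 5.8 and 5.15]. The results on radial functions in [10, Section 6] compose univariate networks with a separate network for the Euclidean norm, which we have not revisited.

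Only layer $2m+3$ of our network depends on $v$, and it does so linearly. Its weights can be large, because expanding $w\circ\theta$ produces factors up to $4^{mp}$. The two results reproved here place no restriction on the magnitude of the weights. For computations in finite precision, however, the Chebyshev construction of [11] is preferable. It would be of interest to have an equally short construction with well-conditioned coefficients.

## A Proof of Lemma 5.3

We follow the classical Legendre argument; cf. [13, Chapter 3].

**Lemma A.1.** *Let $J$ be an interval of length $h$, let $1\le s\le p$ be integers, and let $f\in H^s(J)$. Then*
$$\min_{\pi\in\mathbb P_{p-1}}\|f-\pi\|_{L^2(J)}\le\Big(\frac{\sqrt e\,h}{2p}\Big)^s\|f^{(s)}\|_{L^2(J)} .$$

*Proof.* By scaling and density we may assume that $J=(-1,1)$ and that $f$ is a polynomial. Write $f=\sum_nf_nP_n$, where the $P_n$ are the orthonormal Legendre polynomials. For $n,n'\ge s$ they satisfy [9, Equation (14.17.6)]
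$$\int_{-1}^1(1-x^2)^sP_n^{(s)}P_{n'}^{(s)}\,dx=\begin{cases}(n+s)!/(n-s)!&\text{if }n=n',\\0&\text{otherwise.}\end{cases}$$
The quotient of factorials increases with $n$, so
$$\frac{(p+s)!}{(p-s)!}\sum_{n\ge p}f_n^2\le\int_{-1}^1(1-x^2)^s|f^{(s)}|^2\,dx\le\|f^{(s)}\|_{L^2(J)}^2 .$$
It remains to note that
$$\frac{(p+s)!}{(p-s)!}\ge p^s\frac{p!}{(p-s)!}\ge p^s(p!)^{s/p}\ge\Big(\frac{p^2}{e}\Big)^s .$$
Here we used that the geometric mean of the $s$ largest factors of $p!$ is at least that of all $p$ factors, and that $p!\ge(p/e)^p$. □

*Proof of Lemma 5.3.* Define the continuous function $v$ by $v(0)=u(0)$ and by taking $v'|_{I_i}$ to be the $L^2(I_i)$-projection of $u'$ onto $\mathbb P_{p_i-1}$. Then $v\in S_{\boldsymbol p}(I,\mathcal T_{\sigma,N})$ and $|v|_{H^1(I)}\le|u|_{H^1(I)}$. Put $E_i:=\|u'-v'\|_{L^2(I_i)}$.

On the first element we compare $u'$ with the constant $u'(x_1)$. Minkowski's integral inequality, the Cauchy–Schwarz inequality and (5.2) for $k=2$ give
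$$E_1\le\Big\|\int_x^{x_1}u''(y)\,dy\Big\|_{L^2(I_1)}\le\int_0^{x_1}y^{1/2}|u''(y)|\,dy\le\frac{C_*\,x_1^{1-\beta}}{\sqrt{2-2\beta}}=\frac{C_*\,\sigma^{\beta-1}}{\sqrt{2-2\beta}}\,e^{-cN}.$$

For $i\ge2$ we have $h_i=\lambda x_{i-1}$ and $i\le p_i$. We apply Lemma A.1 to $u'$ with $s=i$, and (5.2) with $k=i+1$. We also use $(i-1)!\le e\,(i/e)^i$, which follows from $\log((i-1)!)\le\int_1^i\log y\,dy$. This yields
$$
\begin{aligned}
E_i&\le\Big(\frac{\sqrt e\,\lambda x_{i-1}}{2\mu i^\delta}\Big)^i\,x_{i-1}^{1-\beta-i}\,C_*\,d^{\,i-1}((i-1)!)^\delta\\
&\le\frac{C_*e^\delta}{d}\,x_{i-1}^{1-\beta}\Big(\frac{d\lambda e^{1/2-\delta}}{2\mu}\Big)^i\\
&\le\frac{C_*e^\delta}{d}\,(x_{i-1}\sigma^i)^{1-\beta}\,e^{-i/2}
\;\le\;\frac{C_*e^\delta}{d}\,e^{-cN}e^{-i/2}.
\end{aligned}
$$
The last line uses $\mu\ge\mu_0$ and $x_{i-1}\sigma^i=\sigma^{N+1}$. Since $(u-v)(0)=0$ and $\sum_ie^{-i}<\infty$, we conclude that
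$$\|u-v\|_{H^1(I)}^2\le2\sum_{i=1}^NE_i^2\le C_1^2e^{-2cN}. \qquad\square$$

## References

[1] B. Bolorkhuu and T. Gantumur. Exact loop controllers for ReLU realization of homogeneous curve refinements. arXiv:2605.01655, 2026.

[2] W. Dahmen and K. Scherer. Best approximation by piecewise polynomials with variable knots and degrees. *J. Approx. Theory*, 26(1):1–13, 1979.

[3] I. Daubechies, R. DeVore, N. Dym, S. Faigenbaum-Golovin, S. Z. Kovalsky, K.-C. Lin, J. Park, G. Petrova, and B. Sober. Neural network approximation of refinable functions. arXiv:2107.13191, 2021.

[4] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer-Verlag, Berlin, 1993.

[5] T. Gantumur. Exact ReLU realization of lattice refinement via periodization. arXiv:2612.46564, 2026.

[6] W. Gui and I. Babuška. The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension. II. *Numer. Math.*, 49(6):613–657, 1986.

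[7] D. Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

[8] Y. Li and Y. Wang. Chronological stability for nonstationary matrix refinement. arXiv:2609.13981, 2026.

[9] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[10] J. A. A. Opschoor, P. C. Petersen, and Ch. Schwab. Deep ReLU networks and high-order finite element methods. *Anal. Appl.*, 18(5):715–770, 2020. Statement numbers refer to SAM Research Report 2019-07, ETH Zürich, revision of December 2019.

[11] J. A. A. Opschoor and Ch. Schwab. Deep ReLU networks and high-order finite element methods II: Chebyšev emulation. arXiv:2310.07261, 2023.

[12] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

[13] Ch. Schwab. *$p$- and $hp$-Finite Element Methods*. Oxford University Press, New York, 1998.

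[14] Ch. Schwab and J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.*, 17(1):19–55, 2019.

[15] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[16] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.*, 94:103–114, 2017.
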